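# Correlated Minwise Hashing for Near Neighbor Search: The Optimal Exponent of Mergeable Hash Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast replacements for minwise hashing, such as densified one permutation hashing (Shrivastava & Li, 2014a), produce hash values that have the right collision probability but are correlated. When these values are placed in hash tables, the usual hope is that they behave like independent ones. Independent values give query time about $N^{\rho_0}$ on $N$ sets, where $\rho_0=\ln R_1/\ln R_2$ for resemblance thresholds $R_1>R_2$.

We determine how much correlation can improve this exponent. For all fixed thresholds we give an explicit $\rho_*<\rho_0$. Assuming ideal random hash functions, we construct correlated, exactly unbiased minwise hashes that support queries with $d$ nonzeros in expected time $O(KL+dL)$, where $K=O(\log N)$ and $L=O(N^{\rho_*+\varepsilon})$. The sets may have any sizes.

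We then prove that no data-independent hash tables with *mergeable* keys have an exponent below $\rho_*$, once the sets have $\omega(\log N)$ elements and the universe is much larger than the sets. This covers every unbiased resemblance hash under every form of correlation. It also shows that the exponent of Chosen Path on equal-size sets, which is smaller than $\rho_*$, cannot be reached with mergeable keys.

Finally, correlation can be very harmful. If tables are formed from consecutive or interleaved bins of the rotation sketch, the best search cost for pairs with union size $u$ is $N^{\rho_0}+Nu^{1-1/\rho_0}$, up to factors polylogarithmic in $u$. This is nearly linear in $N$ on sparse data.

## 1. Introduction

Computing hash values is a major cost in similarity search. A long line of work lowers this cost by deriving many values from shared randomness. This paper studies what the resulting dependence does to the search.

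### 1.1. Sparse Binary Data and Resemblance

We identify a binary vector with a nonempty subset of $\Omega=\{0,\dots,D-1\}$. The resemblance of two sets is $R=|S\cap S'|/|S\cup S'|$.

Fix constants $0<R_2<R_1<1$. Call a pair *near* if $R\ge R_1$ and *far* if $R\le R_2$. The task is to preprocess $N$ sets so that, if a query is near one of them, we return a set that is not far with probability at least $1/2$.

### 1.2. Hash Tables from Independent Minwise Hashes

A minwise hash returns the first element of a set in a random order (Broder, 1997). It satisfies

$$\Pr\big(h(S)=h(S')\big)=R\qquad\text{for all }S,S'. \tag{1}$$

We call any random function satisfying (1) *unbiased*.

The $(K,L)$ scheme of Indyk & Motwani (1998) builds $L$ tables, each keyed by $K$ hash values. A query scans its bucket in each table. With independent minwise hashes one takes $K=O(\log N)$ and $L=O(N^{\rho_0})$, where

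$$\rho_0=\frac{\ln R_1}{\ln R_2}.$$

### 1.3. One Permutation Hashing and Its Successors

Li et al. (2012) cut a single permutation into bins. Shrivastava & Li (2014a) fill the empty bins by rotation, which yields $KL$ unbiased values in time $O(d+KL)$ for a set of size $d$. They report a total query time of $O(KL+dL)$. They note that this accounting leaves out the correlation among the values, and their experiments show no visible effect from it.

Later sketches improve the variance or the concentration (Shrivastava & Li, 2014b; Shrivastava, 2017; Ertl, 2017; Dahlgaard et al., 2017). Dahlgaard et al. point out that densified sketches concentrate poorly on small sets, and they obtain exponent $\rho_0$ from their own sketch. Christiani (2020) generates independent tables quickly, also with exponent $\rho_0$.

These guarantees treat independence as the target. They do not say whether a different dependence would be better, or by how much.

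### 1.4. Mergeable Hash Functions

A function $h$ on nonempty sets is *mergeable* if $h(S\cup S')$ is determined by $h(S)$ and $h(S')$. This is the property that lets a key be maintained over a stream or combined across machines.

Minwise hashes are mergeable. So are bottom-$k$ samples, Bloom filters, and the registers of HyperLogLog (Flajolet et al., 2007) and SetSketch (Ertl, 2021). Any tuple of mergeable functions is mergeable. Lemma 3 shows that every unbiased hash is almost surely mergeable, so this class contains all the schemes of Section 1.3.

### 1.5. Methods Outside This Class

Put

$$\alpha_i=\frac{2R_i}{1+R_i},\qquad i=1,2.$$

At resemblance $R_i$, this is the size of the intersection divided by the average size of the two sets.

For sets of equal size, Chosen Path (Christiani & Pagh, 2017) has exponent $\rho_{\rm CP}=\ln\alpha_1/\ln\alpha_2$. Ahle & Knudsen (2020) treat general sizes. They also observe that minwise buckets are subcubes, and derive from this a family of filters that dominates minwise hashing. Data-dependent methods (Andoni & Razenshteyn, 2015) improve further for some thresholds.

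These methods are not built from data-independent mergeable keys, and we do not claim to improve on them. Our question is how far one can go while keeping such keys.

### 1.6. Our Results

Let $y>0$ be the unique solution of

$$\alpha_1\Big(\frac{\alpha_1}{\alpha_2}\Big)^{y}+(\alpha_1-\alpha_2)\,y=2-\alpha_1,\qquad\text{and put}\qquad \rho_*=\frac{y}{1+y}. \tag{2}$$

We prove three theorems.

- **Correlation helps at all thresholds.** Correlated unbiased hashes achieve exponent $\rho_*+\varepsilon$ for every $\varepsilon>0$, and $\rho_*<\rho_0$ (Theorem 1). The construction uses ideal randomness and groups the sets by size.
- **No correlation helps more.** Data-independent mergeable tables cannot beat $\rho_*$ on sets of superlogarithmic size in a large universe, even if all sets have almost the same size (Theorem 2).
- **Rotation fails on sparse data.** With consecutive or interleaved bins, it achieves exponent $\rho_0$ on pairs of union size $u$ only when $u\ge N^{\rho_0-o(1)}$ (Theorem 3).

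*Table 1.* The three exponents.

| $R_1$ | $R_2$ | Independent minwise, $\rho_0$ | Optimal mergeable, $\rho_*$ | Chosen Path (equal sizes), $\rho_{\rm CP}$ |
|---|---|---|---|---|
| 0.9 | 0.5 | 0.152 | 0.144 | 0.133 |
| 0.8 | 0.5 | 0.322 | 0.310 | 0.290 |
| 0.5 | 0.25 | 0.500 | 0.486 | 0.443 |

## 2. The Proposed Hashing Method

When the sizes of two sets are fixed, a far pair has a larger union than a near pair. Independent hashes ignore this, because they always test $K$ samples from the union. We let the number of distinct samples grow with the union. Samples arrive over time, and we stop when their number crosses a falling line, as in the sequential test of Wald (1945). The slope of the line is chosen from (2).

### 2.1. Parameters

The left side of (2) increases from $\alpha_1<2-\alpha_1$ to infinity, so $y$ exists and is unique. Define

$$\gamma=\frac{\alpha_1-\alpha_2}{\ln(\alpha_1/\alpha_2)},\qquad z_1=\Big(\frac{\alpha_1}{\alpha_2}\Big)^{y},\qquad z_2=\Big(\frac{\alpha_1}{\alpha_2}\Big)^{1+y},\qquad s_*=\alpha_1z_1=\alpha_2z_2 .$$

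Equation (2) then gives

$$\alpha_iz_i+\gamma\ln z_i=2-\alpha_i\quad(i=1,2),\qquad \rho_*=\frac{\ln z_1}{\ln z_2}. \tag{3}$$

**Lemma 1.** We have $1<s_*<1/\alpha_2$ and $\rho_{\rm CP}<\rho_*<\rho_0$.

*Proof.* The increasing function $s\mapsto s+\gamma\ln(s/\alpha_1)$ equals $2-\alpha_1$ at $s_*$. The number $\gamma$ is the logarithmic mean of $\alpha_1$ and $\alpha_2$, so $\gamma<\alpha_1$. The value of the function at $s=1$ is therefore less than $1+\alpha_1(1/\alpha_1-1)=2-\alpha_1$. Hence $s_*>1$. Also $s_*<2-\alpha_1<1/\alpha_1<1/\alpha_2$.

Since $\rho_*=\ln(s_*/\alpha_1)/\ln(s_*/\alpha_2)$ and $s_*>1$, we get $\rho_*>\rho_{\rm CP}$.

The definitions also give

$$\alpha_1=\alpha_2^{\rho_*}s_*^{1-\rho_*},\qquad 2-\alpha_1=\rho_*(2-\alpha_2)+(1-\rho_*)s_* .$$

By the strict AM–GM inequality, $2-\alpha_1>(2-\alpha_2)^{\rho_*}s_*^{1-\rho_*}$. Since $R_i=\alpha_i/(2-\alpha_i)$, division yields $R_1<R_2^{\rho_*}$. Thus $\rho_*<\rho_0$. ∎

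### 2.2. One Block of Hash Values

A block has a scale $\sigma>0$ and two integer parameters $Q\ge\kappa\ge1$. Each element $x\in\Omega$ independently receives:

- a Poisson process of rate $1/\sigma$ on $[0,\kappa/\gamma]$, whose points we call *darts*;
- an independent uniform color in $\{1,\dots,Q\}$ for each dart;
- a uniform number $\pi(x)\in[0,1]$.

Poisson darts are a standard way to generate minwise hashes quickly; see Christiani (2020).

The block has one hash value for each set $C$ of colors with $|C|<\kappa$. A dart *qualifies for $C$* if its color is outside $C$ and its time is less than the deadline $(\kappa-|C|)/\gamma$. Let $\tau_C(x)$ be the time of the first dart of $x$ that qualifies for $C$, or $\infty$ if there is none. Using lexicographic order, define

$$h_C(S)=\operatorname*{arg\,min}_{x\in S}\ \big(\tau_C(x),\ \tau_\emptyset(x),\ \pi(x)\big). \tag{4}$$

Thus an empty value borrows from $h_\emptyset$, and an empty block borrows from $\pi$.

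**Example.** Let $\kappa=3$ and $\gamma=1$. Suppose $S$ has the following darts.

| Time | Element | Color |
|---|---|---|
| 0.4 | 7 | red |
| 0.9 | 12 | blue |
| 1.6 | 5 | green |

Then $h_\emptyset(S)=7$ and $h_{\{\text{red}\}}(S)=12$. For $C=\{\text{red},\text{blue}\}$ the deadline is $1$, so nothing qualifies and $h_C(S)$ borrows the value $7$. Element $5$ is never reported.

The labels in (4) are independent and identically distributed across elements, and almost surely distinct. So **each $h_C$ is a minwise hash and satisfies (1) for sets of all sizes.**

### 2.3. Collision Probability of a Block

A block *collides* on a pair if all its values agree. Call $\pi$ *good* for the pair if its minimum over $S\cup S'$ is attained in $S\cap S'$. Put

$$p_1=\tfrac12 z_1^{-\kappa-3},\qquad p_2=2z_2^{-\kappa},$$

and take $Q$ large enough that $8\kappa^2/(\gamma^2Q)\le\min(p_1,p_2/2)$.

**Lemma 2.** Suppose $(|S|+|S'|)/2=\lambda\sigma$ with $1\le\lambda\le1+1/\kappa$. Condition on $\pi$.

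1. If the pair is far, the block collides with probability at most $p_2$.
2. If the pair is near and $\pi$ is good, it collides with probability at least $p_1$.

*Proof.* Write $I=S\cap S'$, $U=S\cup S'$ and $\alpha=2R/(1+R)$. The darts of $I$ have total rate $\lambda\alpha$. Those of $U\setminus I$ have total rate $\delta=2\lambda(1-\alpha)$. The block collides exactly when $h_C(U)\in I$ for every $C$.

Let $n(t)$ count the darts of $I$ in $[0,t]$, and let

$$T=\min\{t:\ n(t)+\gamma t\ge\kappa\}\le\kappa/\gamma .$$

Let $E$ be the event that $U\setminus I$ has no dart before time $T$. Let $G$ be the event that all darts of $U$ have different colors. The number of darts of $U$ is Poisson with mean at most $4\kappa/\gamma$, so $\Pr(G^c)\le8\kappa^2/(\gamma^2Q)$.

*On $G$, a collision implies $E$.* Suppose the first dart of $U\setminus I$ has time $t<T$. Let $C$ be the set of colors of the earlier darts of $U$. Then $|C|=n(t)$ and $n(t)+\gamma t<\kappa$. So this dart is the first one to qualify for $C$, and $h_C(U)\notin I$.

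*On $G\cap E$, a good $\pi$ implies a collision.* Fix $C$, and suppose the first dart of $U$ that qualifies for $C$ has time $t$. All earlier darts have distinct colors in $C$. If this dart belonged to $U\setminus I$, we would have
$$n(t)+\gamma t\le|C|+\gamma t<\kappa,$$
so $t<T$, contrary to $E$. Hence $h_C(U)\in I$. If no dart qualifies for $C$, then $h_C(U)=h_\emptyset(U)$. This lies in $I$ by the same argument or, if $U$ has no darts, because $\pi$ is good.

*The probability of $E$.* By independence, $\Pr(E)=\mathbb E\,e^{-\delta T}$. Let $z\ge1$ solve

$$\alpha z+\frac\gamma\lambda\ln z=2-\alpha . \tag{5}$$

Then $\delta=\lambda\alpha(z-1)+\gamma\ln z$, so the usual exponential martingale of $n(t)$ is

$$z^{n(t)}e^{-\lambda\alpha(z-1)t}=z^{n(t)+\gamma t}e^{-\delta t}.$$

Its expectation at the bounded stopping time $T$ is $1$. Since $\kappa\le n(T)+\gamma T\le\kappa+1$, we obtain

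$$z^{-\kappa-1}\le\Pr(E)\le z^{-\kappa}.$$

The root of (5) is nonincreasing in $\alpha$ and nondecreasing in $\lambda$. For a far pair, (3) therefore gives $z\ge z_2$, and so $\Pr(E)\le p_2/2$.

For $\alpha=\alpha_1$, the left side of (5) at $z_1^\lambda$ is at least $2-\alpha_1$. So a near pair has $z\le z_1^\lambda$, and
$$\Pr(E)\ge z_1^{-(\kappa+1)^2/\kappa}\ge2p_1.$$

Adding or subtracting $\Pr(G^c)$ completes the proof. ∎

## 3. Near Neighbor Search

We use ideal hashing: an independent uniform real for any (element, counter) pair is available in constant time, and real arithmetic has unit cost.

**Theorem 1.** Fix $R_1$, $R_2$ and $\varepsilon>0$. For any $N$ sets, of arbitrary sizes, there is a near neighbor data structure with the following properties.

1. Each stored set and each query uses $O(1)$ instances of the $(K,L)$ scheme, selected by its size, with
$$K=O(\log N),\qquad L=O(N^{\rho_*+\varepsilon}).$$
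2. Every hash value is a minwise hash satisfying (1).
3. The hash values of a set of size $d$ are computed in expected time $O(d+KL)$.
4. The expected query time is $O(KL+dL)$. The tables take $O(NKL)$ words.

The implied constants depend only on $R_1,R_2,\varepsilon$.

*Proof.* By (3), $\ln p_1/\ln p_2\to\rho_*$ as $\kappa\to\infty$. Fix $\kappa$ so that $p_2<1$ and this ratio is at most $\rho_*+\varepsilon$. Fix $Q$ as in Section 2.3. A block now has a constant number of values.

*One scale.* Let $m=\lceil\ln N/\ln(1/p_2)\rceil$. A table is keyed by $m$ blocks, so $K=O(\log N)$. A *group* consists of $\lceil p_1^{-m}\rceil$ tables that share one $\pi$ and otherwise use independent randomness. Take $\lceil2/R_1\rceil$ independent groups. The total number of tables is $L=O(N^{\rho_*+\varepsilon})$.

Consider a pair that satisfies the size condition of Lemma 2. If it is far, it collides in a given table with probability at most $p_2^m\le1/N$.

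If it is near, a group's $\pi$ is good with probability at least $R_1$. Given this, some table in the group collides with probability at least $1-1/e$. So each group succeeds with probability at least $R_1/2$, and some group succeeds with probability at least $1-1/e$.

*All sizes.* Put $\theta=1+1/\kappa$. Class $i$ consists of the sets with size in $[\theta^i,\theta^{i+1})$. The sizes in a near pair differ by a factor of at most $1/R_1$, so their classes differ by at most $w=1+\log_\theta(1/R_1)$.

For each nonempty data class $i$ and each $j\ge0$ with $|i-j|\le w$, store class $i$ in tables of scale $\sigma=(\theta^i+\theta^j)/2$. A query of class $j$ uses the $O(1)$ instances built for $j$. Every set in those instances satisfies the size condition with the query.

*Hashing time.* A set hashed at scale $\sigma$ has size at most $4\sigma$. Place the time intervals of all $mL$ blocks end to end, and generate each element's darts from exponential gaps. This takes expected time $O(d+mL)$. Each dart updates a constant number of running minima in its block. The minima of the $O(1)$ functions $\pi$ cost $O(d)$, and filling the empty values costs $O(KL)$.

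*Query time.* The query scans its buckets and stops at the first set that is not far. Each stored set occurs in at most one of the instances the query uses. Hence the expected number of far entries scanned is at most $L$. Each candidate has size $O(d)$ and is checked in expected time $O(d)$. ∎

The constants grow quickly as $\varepsilon\to0$. The theorem concerns the exponent, and we make no claim about practical speed.

## 4. Optimality Among Mergeable Hash Tables

### 4.1. Unbiased Hashes Are Mergeable

The following observation is close to the completeness theorem of Broder & Mitzenmacher (2001).

**Lemma 3.** Let $h$ satisfy (1). Almost surely there is an order of $\Omega$ such that $h(S)=h(S')$ exactly when $S$ and $S'$ have the same first element. In particular, $h$ is almost surely mergeable.

*Proof.* Distinct singletons collide with probability $0$. So the events $h(S)=h(\{x\})$, for $x\in S$, are almost surely disjoint. Each has probability $1/|S|$, so exactly one occurs. Call the corresponding element $e(S)$. Then $h(S)=h(S')$ if and only if $e(S)=e(S')$.

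For $S'\subseteq S$, the event $e(S')=e(S)$ is contained in the event $e(S)\in S'$. Both have probability $|S'|/|S|$, so they agree almost surely. Now list $\Omega$ as $x_1=e(\Omega)$, $x_2=e(\Omega\setminus\{x_1\})$, and so on. Then $e(S)$ is the first element of $S$ in this list. ∎

### 4.2. The Lower Bound

Let $g_1,\dots,g_L$ be random mergeable functions, one key per table. Their joint distribution is arbitrary, but it does not depend on the data.

Fix $d$ and $0<\eta<1$, and consider only sets with size in $[(1-\eta)d,(1+\eta)d]$. For each pair, consider the expected number of tables in which it collides. Let $E_1$ be the minimum of this number over near pairs, and $E_2$ its maximum over far pairs.

Finding every near pair with probability at least $1/2$ requires $E_1\ge1/2$. On a worst-case collection, with repetitions allowed, a query probes $L$ buckets and scans $NE_2$ far entries in expectation.

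**Theorem 2.** For every $0<\rho<\rho_*$ there are $c,C_0>0$, depending only on $\rho,R_1,R_2$, with the following property. Suppose $D\ge C_0d$ and $\zeta=C_0e^{-c\eta^2d}<1$. Then any $L$ random mergeable functions satisfy

$$(1-\zeta)E_1\le L^{1-\rho}\,(E_2+L\zeta)^{\rho}. \tag{6}$$

In particular, if $E_1\ge1/2$, $N\ge2$ and $\eta^2d\ge c^{-1}\ln(C_0N)$, then

$$L+NE_2\ge N^\rho/4 .$$

Since $\eta$ can be any small constant, the bound applies inside a single size class of Theorem 1. The two theorems therefore give matching exponents.

The proof has two ingredients. The first describes the shape of a bucket.

**Lemma 4.** Every bucket of a mergeable function $g$ is an upward-closed family of subsets of some $F\subseteq\Omega$.

*Proof.* If $g(S)=g(S')$, then $g(S\cup S')=g(S\cup S)=g(S)$. So the union $F$ of all sets in the bucket belongs to the bucket. If $S$ is in the bucket and $S\subseteq S''\subseteq F$, then
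$$g(S'')=g(S''\cup S)=g(S''\cup F)=g(F).\qquad∎$$

The second ingredient is an inequality for upward-closed families. Let $\mu_p$ be the law of a set that contains each element independently with probability $p$. Let $\nu_\beta$ be the law of a pair of such sets in which each element independently lies in both with probability $p^2+\beta p(1-p)$. For a family $\mathcal U$ of subsets of $F$, with both laws taken on $F$, write
$$\operatorname{Stab}_\beta(\mathcal U)=\nu_\beta(\mathcal U\times\mathcal U).$$

We combine two known tools. One is the log-convexity of noise stability, used for hashing lower bounds by O'Donnell et al. (2014) and Christiani & Pagh (2017). The other is a Cauchy–Schwarz argument from the theory of sharp thresholds (see Keevash et al., 2024). We include both arguments.

**Lemma 5.** Let $0<\beta_2<\beta_1<1$, $0<\rho<1$ and $1<s<1/\beta_2$ satisfy $\beta_1=\beta_2^{\rho}s^{1-\rho}$. Define $p'$ by $p'/(1-p')=sp/(1-p)$. Every upward-closed family $\mathcal U$ satisfies

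$$\operatorname{Stab}_{\beta_1}(\mathcal U)\le\operatorname{Stab}_{\beta_2}(\mathcal U)^{\rho}\,\mu_{p'}(\mathcal U)^{1-\rho}.$$

*Proof.* Assume $\mu=\mu_p(\mathcal U)>0$, and put $Z=\operatorname{Stab}_{\beta_2}(\mathcal U)/\mu$.

Expanding the indicator of $\mathcal U$ in the $p$-biased Fourier basis gives $\operatorname{Stab}_\beta(\mathcal U)=\sum_k\beta^kW_k$, where $W_k\ge0$ and $\sum_kW_k=\mu$. For $\beta_2\le\beta\le1$, let $t(\beta)=\ln\beta/\ln\beta_2\in[0,1]$. Jensen's inequality gives

$$\operatorname{Stab}_\beta(\mathcal U)\le\mu Z^{t(\beta)}. \tag{7}$$

Next draw $Y\sim\mu_{p'}$. Form $X$ and $X'$ independently from $Y$, keeping each element with probability $p/p'$. Each of them has law $\mu_p$, and an element lies in both with probability $p^2/p'$. Thus $(X,X')\sim\nu_{1/s}$.

Since $X\in\mathcal U$ implies $Y\in\mathcal U$, the Cauchy–Schwarz inequality gives

$$\mu^2=\Big(\mathbb E\big[\mathbf 1_{\mathcal U}(Y)\Pr(X\in\mathcal U\mid Y)\big]\Big)^2\le\mu_{p'}(\mathcal U)\operatorname{Stab}_{1/s}(\mathcal U).$$

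With (7), this yields $\mu_{p'}(\mathcal U)\ge\mu Z^{-t(1/s)}$.

The relation between the parameters says that $t(\beta_1)=\rho-(1-\rho)\,t(1/s)$. Therefore

$$\operatorname{Stab}_{\beta_2}(\mathcal U)^{\rho}\mu_{p'}(\mathcal U)^{1-\rho}\ge\mu Z^{t(\beta_1)}\ge\operatorname{Stab}_{\beta_1}(\mathcal U).\qquad∎$$

**Proof of Theorem 2.** Inequality (6) for one exponent implies it for all smaller ones, because $E_1\le L$. So we may assume $\rho_{\rm CP}<\rho<\rho_*$.

*Parameters.* Put $y'=\rho/(1-\rho)<y$ and $s_0=\alpha_1(\alpha_1/\alpha_2)^{y'}$. Then $\alpha_1=\alpha_2^\rho s_0^{1-\rho}$ and $1<s_0<s_*<1/\alpha_2$. The left side of (2) at $y'$ is less than $2-\alpha_1$. After multiplication by $1-\rho$, this becomes
$$2-\alpha_1>\rho(2-\alpha_2)+(1-\rho)s_0.$$

By continuity we can choose $\beta_1\in(\alpha_1,1)$, $\beta_2\in(0,\alpha_2)$ and $s$ that satisfy the hypotheses of Lemma 5, together with

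$$2-\beta_1>\rho(2-\beta_2)+(1-\rho)s. \tag{8}$$

Let $p=d/D$. Under $\nu_\beta$, an element lies in neither set with probability
$$v(\beta)=1-(2-\beta)p+O(p^2).$$
Also $1-p'=1-sp+O(p^2)$. So for $C_0$ large, (8) implies

$$v(\beta_1)\le v(\beta_2)^\rho(1-p')^{1-\rho}. \tag{9}$$

*One bucket.* Give the empty set a bucket of its own. By Lemma 4, a bucket $\mathcal B$ is an upward-closed family $\mathcal U$ on some $F$. With $r=D-|F|$, and with the laws on the left taken on $\Omega$,

$$\nu_\beta(\mathcal B\times\mathcal B)=v(\beta)^r\operatorname{Stab}_\beta(\mathcal U),\qquad \mu_{p'}(\mathcal B)=(1-p')^r\mu_{p'}(\mathcal U).$$

Lemma 5 and (9) now give

$$\nu_{\beta_1}(\mathcal B\times\mathcal B)\le\nu_{\beta_2}(\mathcal B\times\mathcal B)^\rho\,\mu_{p'}(\mathcal B)^{1-\rho}.$$

*All tables.* Let $M_i$ be the expected number of tables in which a pair drawn from $\nu_{\beta_i}$ collides. In each table, the numbers $\mu_{p'}(\mathcal B)$ sum to $1$. Sum over buckets and tables, take expectations, and apply Hölder's inequality. This gives

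$$M_1\le M_2^{\rho}L^{1-\rho}. \tag{10}$$

Under $\nu_\beta$, each set has expected size $d$, and the intersection has expected size $(\beta+p(1-\beta))d$. We have $\beta_1>\alpha_1$, and for $C_0$ large we have $\beta_2+p<(\beta_2+\alpha_2)/2$.

By Chernoff bounds, for suitable $c$ and $C_0$, a pair from $\nu_{\beta_1}$ has admissible sizes and is near with probability at least $1-\zeta$. Likewise, a pair from $\nu_{\beta_2}$ has admissible sizes and is far with probability at least $1-\zeta$. Hence $M_1\ge(1-\zeta)E_1$ and $M_2\le E_2+L\zeta$. With (10), this proves (6).

Under the final hypotheses, $\zeta\le1/N\le1/2$. So

$$\frac14\le L^{1-\rho}\Big(\frac{L+NE_2}{N}\Big)^\rho\le\frac{L+NE_2}{N^\rho}.\qquad∎$$

### 4.3. Hashes with b Bits

Theorem 2 also covers $b$-bit minwise hashing (Li & König, 2010), provided each value is compressed by its own independent random function. A pair that disagrees on $j$ uncompressed values then collides with probability $2^{-bj}$. Deleting each uncompressed value independently with probability $2^{-b}$ gives the same collision probability and leaves a mergeable key. So $E_1$ and $E_2$ are those of a mergeable scheme.

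## 5. The Search Cost of Rotation

The rotation sketch applies a uniform permutation $\pi$ to $\Omega$ and cuts the result into $k=KL$ equal bins. Its $j$-th value encodes the first element of the set at or after the start of bin $j$, in circular order.

Shrivastava & Li (2014a) do not specify which bins go to which table. There are two natural assignments. In the *consecutive* one, table $l$ uses bins $lK,\dots,lK+K-1$. In the *interleaved* one, it uses bins $l,l+L,\dots,l+(K-1)L$.

Fix a union size $u$. Let $f(a)$ be the probability that a pair with union size $u$ and intersection size $a$ collides in at least one table. Put $a_1=\lceil R_1u\rceil$ and $a_2=\lfloor R_2u\rfloor$. Then $f(a_1)$ is the recall at the near threshold, and $f(a_2)$ is the expected fraction retrieved of sets at the far threshold.

**Theorem 3.** There are $c,C_1,u_0>0$, depending only on $R_1,R_2$, such that the following hold whenever $u\ge u_0$, $D\ge32u^3$ and $k$ divides $D$.

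1. For consecutive or interleaved bins and any $K,L$, if $f(a_1)\ge1/2$ then
$$f(a_2)\ge c\min(L,u)^{1-1/\rho_0}.$$
2. If $L=\lceil2R_1^{-K}\rceil\le u/\ln^3u$, then both assignments have $f(a_1)\ge1/2$ and $f(a_2)\le C_1L^{1-1/\rho_0}$.
3. For any assignment independent of $\pi$ and any $K,L$, if $f(a_1)\ge1/2$ then $f(a_2)\ge c(4u)^{-2u}$.

Parts 1 and 2 determine the least possible value of $L+Nf(a_2)$ for the two natural assignments, subject to recall $1/2$. Up to factors polylogarithmic in $u$, it is

$$N^{\rho_0}+N\,u^{1-1/\rho_0}.$$

For the upper bound, take $L$ of order $\min(N^{\rho_0},u/\ln^3u)$. In particular, the cost is $N^{1-o(1)}$ whenever $u=N^{o(1)}$. By part 3, for fixed $u\ge u_0$ it is linear in $N$ under every assignment independent of $\pi$.

*Proof.* Let $U$ be the union of the pair and $I$ its intersection. Let $W_l\subseteq U$ consist of the elements that table $l$ selects from $U$. The pair collides in table $l$ exactly when $W_l\subseteq I$. Given the positions $\pi(U)$, the positions of $I$ form a uniform subset of size $a$. In particular, $f$ is nondecreasing.

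Define $\bar f(\theta)=\mathbb E f(\mathrm{Bin}(u,\theta))$. This corresponds to putting each element of $U$ in $I$ independently with probability $\theta$. Put $\xi=u^{-1/3}$. By Hoeffding's inequality, the binomial deviates from its mean by $\xi u$ in a given direction with probability at most $e_u=\exp(-2u^{1/3})$.

*Part 1.* At most $M=\min(L,2u)$ of the sets $W_l$ are distinct:

- With consecutive bins, at most $u$ tables contain a nonempty bin. Every other $W_l$ is a singleton.
- With interleaved bins, $W_{l+1}=W_l$ unless table $l$ contains a nonempty bin.

Condition on $\pi(U)$ and list the distinct sets as $W_1,W_2,\dots$. The conditional probability of a collision is

$$\sum_i\theta^{|W_i|}\omega_i(\theta),\qquad\text{where}\quad \omega_i(\theta)=\Pr\big(W_j\not\subseteq I\text{ for all }j<i\ \big|\ W_i\subseteq I\big).$$

Each $\omega_i$ is at most $1$ and is nonincreasing in $\theta$. Put $\theta_1=R_1+\xi$, $\theta_2=R_2-\xi$ and $r=\ln\theta_1/\ln\theta_2$. Hölder's inequality gives

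$$\sum_i\theta_1^{|W_i|}\omega_i(\theta_1)\le\Big(\sum_i\theta_2^{|W_i|}\omega_i(\theta_1)\Big)^rM^{1-r}\le\Big(\sum_i\theta_2^{|W_i|}\omega_i(\theta_2)\Big)^rM^{1-r}.$$

Averaging over $\pi(U)$ with Jensen's inequality, we get $\bar f(\theta_1)\le\bar f(\theta_2)^rM^{1-r}$. Also $\bar f(\theta_1)\ge(1-e_u)/2\ge1/4$ and $\bar f(\theta_2)\le f(a_2)+e_u$. Thus

$$f(a_2)\ge4^{-1/r}M^{1-1/r}-e_u .$$

Here $1/r=1/\rho_0+O(\xi)$ and $M^{O(\xi)}=O(1)$. Since $e_u$ decays faster than any power of $u$, part 1 follows.

*Part 2.* Here $K=O(\ln u)$ and $k=O(u/\ln^2u)$. Some bin misses $\pi(U)$ with probability at most $ke^{-u/k}=u^{-\omega(1)}$. Otherwise the $W_l$ are disjoint sets of size $K$. Therefore

$$f(a_2)\le LR_2^K+u^{-\omega(1)}=O(L^{1-1/\rho_0}).$$

Since $K\xi\to0$, we also have

$$f(a_1)\ge\bar f(R_1-\xi)-e_u\ge1-e^{-L(R_1-\xi)^K}-o(1)\ge1-e^{-2}-o(1).$$

*Part 3.* Put $w=\lfloor D/(8u^2)\rfloor$. Some two points of $\pi(U)$ are within circular distance $w$ with probability at most $u(u-1)w/(D-1)\le1/8$. So with probability at least $3/8$, no two points are that close and the near pair collides in some table.

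On this event, take $x\in U\setminus I$, which exists for large $u$. The colliding table does not select $x$. Hence none of its bins starts in the arc of $w$ positions ending at $\pi(x)$. So with probability at least $3/8$ over the assignment alone, some table has an arc of $w$ positions that contains none of its bin starts.

Fix such an assignment and such an arc, and consider the far pair. All of $\pi(U)$ lies in the arc with probability at least

$$\Big(\frac{w-u}{D}\Big)^u\ge(4u)^{-2u}.$$

Every bin of that table then selects the first point of $\pi(U)$ in the arc. This point belongs to $I$ with probability $a_2/u\ge R_2/2$. ∎

Theorem 3 does not affect the unbiasedness or the hashing time of rotation. The saturation in part 1 begins when the number of tables exceeds the union size. The original experiments used at most 128 tables on sets that average 150 or more nonzeros, so they were not designed to reach this regime.

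## 6. Conclusion

Correlation among unbiased hash values changes the exponent of near neighbor search in both directions. Rotation with consecutive or interleaved bins can make the search nearly linear on sparse data. A suitable correlation lowers the exponent from $\rho_0$ to any value above $\rho_*$ while keeping the $O(d+KL)$ hashing time in expectation.

For sets of superlogarithmic size in a large universe, no data-independent mergeable tables go below $\rho_*$. In that regime, further gains in the exponent cannot come from a better densification alone. They require changing the table scheme, using keys that are not mergeable, or adapting to the data. The optimal mergeable exponent for sets of size $\Theta(\log N)$ is not determined here.
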